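\documentclass[letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem*{prob}{Problem}
\newtheorem{hyp}{Hypothesis}
\newtheorem{obs}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cds}{\operatorname{cds}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\suf}{\operatorname{suf}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}

\begin{document}

\title{Foremost Coverage of Time-Varying Graphs:\\ A Conditional Dichotomy for All Classes of Underlying Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Dynamic Map Visitation Problem (DMVP), known for one agent as temporal exploration, agents must visit all vertices of a time-varying graph as early as possible. Aaron, Krizanc and Meyerson asked for the maximal class of underlying graphs over which DMVP with recurrent edges is solvable in polynomial time. We answer this question, assuming a non-uniform, almost-everywhere version of $\FPT\neq\Wone$. Over an arbitrary class of connected graphs, DMVP is solvable in polynomial time if and only if the graphs have polynomially many connected dominating sets. The threshold is the same for one agent and for arbitrarily many. It is also the same for time-bounded and for periodic edges, when the bound or period is part of the input. The lower bound rests on an unconditional reduction that encodes Clique on \emph{any} given graph above the threshold, by choosing only the times at which its edges appear. Under the same assumption, the characterization by spanning trees that Aaron et al.\ conjectured, which is known to fail in general, is correct for every class of bounded degeneracy.
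\end{abstract}

\section{Introduction}

A robot inspecting a plant, or a vehicle serving a transport network, usually works on a map that is fixed long before anyone knows when each link will be open. It is then natural to ask which maps admit efficient planning under every schedule. Aaron, Krizanc and Meyerson \cite{DMVP} made this question precise with the \emph{Dynamic Map Visitation Problem} (DMVP), in which agents must visit every vertex of a time-varying graph (TVG) \cite{TVG} as early as possible. For one agent and recurrent edges, they gave polynomial-time algorithms for paths, cycles and almost-trees with few leaves, and they proved inapproximability for stars and combs. Their first open problem was to find the maximal tractable class of underlying graphs. They conjectured that it consists of the graphs with polynomially many spanning trees, each having $O(\lg n)$ leaves, and that it does not change when edges must recur within a time bound.

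The single-agent problem has since been studied extensively under the name \emph{temporal exploration} \cite{MS,EHK}. It is NP-hard on stars in which each edge appears a bounded number of times \cite{AMSR}. If every snapshot is connected, it is NP-hard for pathwidth two \cite{BZ} and for underlying graphs with a single cycle \cite{KMMS}. Parameterized algorithms appear in \cite{ES}. For many agents, exact algorithms were given in \cite{Multi} for paths, cycles and some further topologies motivated by border coverage.

The work closest to ours is the recent paper \cite{Chain}. It solves the single-agent problem in polynomial time under two conditions: there are $O(\lg n)$ vertices of degree other than two, and only polynomially many sets of edges on degree-two chains can be deleted without disconnecting the graph. These conditions cover the conjectured class and some graphs outside it, so the conjecture is false as stated. Whether the tractable range extends further remained open.

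The hardness proofs above cannot settle this, because each builds an underlying graph to suit itself. To show that a class is maximal, one must prove hardness over \emph{every} family outside it. Such a family may consist of long paths with slightly more than $\lg n$ leaves attached. DMVP on these graphs is solvable in barely superpolynomial time, so NP-hardness is not to be expected. The traditional tool at this scale, the Exponential Time Hypothesis, has been refuted (see \cite{SH}).

In this paper we locate the boundary for arbitrary graph classes, under an assumption on the hardness of Clique. It is governed by a single invariant, the number of connected dominating sets. As in Grohe's classification of homomorphism problems \cite{Grohe}, we require no closure property of the class, and we reduce Clique to whatever graphs the class happens to contain.

\subsection{Definitions and TVG Concepts}

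We use the model of \cite{DMVP}. Underlying graphs are simple, undirected and connected, with $n\ge3$ vertices. We write $\lg$ for $\log_2$.

\begin{definition}
A \emph{TVG} $\mathcal G$ with \emph{underlying graph} $G=(V,E)$ and \emph{lifetime} $T$ specifies which edges of $E$ are \emph{available} at each step $0,\dots,T-1$. In one step an agent either waits or crosses one available edge. The resulting sequence of positions is a \emph{journey}. A journey \emph{visits}, or \emph{covers}, the vertices that occur in it.
\end{definition}

We describe a TVG as a sequence of \emph{snapshots} $(G_i,t_i)$, meaning that exactly the edges of $G_i$ are available for $t_i$ steps. Durations are written in binary.

\begin{definition}
A TVG with infinite lifetime is in $\mathcal R$ if every edge is available infinitely often. It is in $\mathcal B$ if, for some $\Delta$, every edge is available at least once in every $\Delta$ consecutive steps. It is in $\mathcal P$ if it is in $\mathcal R$ and its schedule repeats with some period $p$.
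\end{definition}

The input is a finite initial part of such a TVG or, in $\mathcal P$, one period. Throughout, $\Delta$ and $p$ may depend on the instance.

\begin{prob}[DMVP]
Given a TVG and a multiset $S$ of starting vertices, one for each agent, find journeys from time $0$ that together cover $V$ as early as possible, or report that there are none within the lifetime.
\end{prob}

DMVP \emph{over} a class $C$ is the restriction to inputs whose underlying graph is promised to lie in $C$.

\begin{definition}
A set $D\subseteq V$ is a \emph{connected dominating set} if $G[D]$ is connected and every vertex outside $D$ has a neighbor in $D$. Let $\cds(G)$ be the number of these sets. A class $C$ is \emph{tame} if there is a constant $c$ with $\cds(G)\le n^c$ for all $G\in C$. Otherwise it is \emph{wild}. It is \emph{effectively wild} if a polynomial-time algorithm, given $\nu\geq 2$ in unary, outputs a graph $G_\nu\in C$ with $\cds(G_\nu)\ge\nu^{g(\nu)}$, where $g$ is computable, nondecreasing and unbounded.
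\end{definition}

Recall that $\FPT=\Wone$ if and only if $k$-Clique on $\nu$-vertex graphs is solvable in time $f(k)\nu^{O(1)}$ for some computable $f$ \cite{Book}. For effectively wild classes we need only the standard assumption $\FPT\neq\Wone$. An arbitrary wild class may be uncomputable, and it may have enormous gaps between the sizes of its graphs. To handle such classes we use the non-uniform, almost-everywhere form of the assumption.

\begin{hyp}\label{hyp}
For every $c$ there is a $k$ such that, for all sufficiently large $\nu$, no Boolean circuit of size $\nu^c$ decides $k$-Clique on $\nu$-vertex graphs.
\end{hyp}

\subsection{Main Results}

Our main result is that, under Hypothesis~\ref{hyp}, \emph{DMVP in $\mathcal R$ over a class $C$ is solvable in polynomial time if and only if $C$ is tame} (Theorem~\ref{dichotomy}). The same boundary applies to one agent and to many, to approximation in $\mathcal R$, and to exact solution in $\mathcal B$ and $\mathcal P$ with unrestricted $\Delta$ and $p$. Table~\ref{results} summarizes the results and gives examples.

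The main step is an unconditional reduction (Theorem~\ref{embed}). Any graph with $\cds(G)\ge(nN)^{260m}$ can be given a schedule of lifetime $O(mnN)$ that encodes a prescribed system of $m$ binary constraints, each of size $N$. In the other direction, we solve DMVP for any number of agents in time $\cds(G)^{O(1)}$ times a polynomial in the input size (Theorem~\ref{algo}). For one agent, this upper bound already follows from \cite{Chain} and our Lemma~\ref{structure}. The lower bound and the algorithm for many agents are the new parts. Under Hypothesis~\ref{hyp}, the factor $\cds(G)^{O(1)}$ cannot be lowered to $\cds(G)^{o(1)}$ over any wild class (Theorem~\ref{hard}).

Under the same hypothesis, the spanning tree conjecture of \cite{DMVP} is correct for all classes of bounded degeneracy, which include all classes of planar graphs and of bounded degree (Corollary~\ref{conj}). Finally, an assumption of this kind cannot be avoided. The statement that single-agent DMVP is intractable over every effectively wild class is \emph{equivalent} to $\FPT\ne\Wone$ (Theorems~\ref{uniform} and~\ref{converse}).

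\begin{table}[ht]
\caption{DMVP in $\mathcal R$ by class of underlying graphs\label{results}}
\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
class & complexity & assumption\\\hline
tame & polynomial, for any number of agents & none\\
wild & not polynomial, for one agent & Hypothesis~\ref{hyp}\\
effectively wild & not polynomial, for one agent & $\FPT\ne\Wone$\\\hline
\end{tabular}

\medskip
\begin{tabular}{|l|l|}
\hline
$n$-vertex graph: a path with, at one end, & tame if and only if\\\hline
$r$ leaves & $r=O(\lg n)$\\
a clique on $r$ vertices & $r=O(\lg n)$\\
$r$ cycles of length $L$ sharing that end & $r\lg L=O(\lg n)$\\\hline
\end{tabular}
\end{center}
\end{table}

Section~\ref{prelim} relates $\cds(G)$ to the structure of $G$. Sections~\ref{lower} and~\ref{upper} prove the lower and upper bounds, and Section~\ref{open} discusses what they leave open.

\section{Preliminaries}\label{prelim}

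Within one snapshot, an agent can visit its whole connected component and stop at any vertex of it in at most $2n$ steps. So, as in \cite[Observation 1]{DMVP}, an exact algorithm may cut every duration down to at most $2n$ and restore the skipped time afterwards. We may therefore treat $T$ as polynomial in the input size.

Let $B$ be the set of vertices of degree other than two. If $G$ is a cycle, let $B$ consist of one arbitrary vertex. The components of $G-B$ are paths, called \emph{chains}; let $q$ be their number. A chain $P=v_1\dots v_L$, with $L=L_P\ge1$, is attached at its ends to vertices $v_0,v_{L+1}\in B$, which may coincide. The \emph{edges of $P$} are the $L+1$ edges $v_iv_{i+1}$, $0\le i\le L$. A set $Z$ of chains is \emph{removable} if deleting their vertices leaves $G$ connected. Put
\[
W=\max_{Z\text{ removable}}\ \prod_{P\in Z}(L_P+1).
\]
The following notion lets us treat removable chains and leaves of spanning trees alike.

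\begin{definition}
A \emph{register system} is a collection of vertex-disjoint paths in $G$, called \emph{registers}, such that the remaining vertices form a nonempty connected set $K$, the \emph{core}, and both ends of every register have a neighbor in $K$. For a register $v_1\dots v_L$ we fix an edge from $v_1$ to $K$, its \emph{left door}, and an edge from $v_L$ to $K$, its \emph{right door}. The doors may coincide if $L=1$. The register has \emph{length} $L$ and \emph{capacity} $L+1$. The capacity of a set of registers is the product of their capacities.
\end{definition}

A removable set of chains is a register system. So is the set of leaves of a spanning tree, with each leaf a register of length one. We may \emph{shorten} a register, or discard it entirely, by moving its vertices into the core from the right end. The result is again a register system.

\begin{obs}\label{capacity}
Every register system has capacity at most $\cds(G)$.
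\end{obs}
\begin{proof}
Delete at most one vertex from each register. Every remaining register vertex is joined to the core through one of the doors, and every deleted vertex has a remaining neighbor. So each such choice gives a different connected dominating set.
\end{proof}

The next lemma is a weak form of known bounds on leafy spanning trees \cite{KW}. We include a short algorithmic proof.

\begin{lemma}\label{leaves}
A spanning tree with at least $|B|/10$ leaves can be found in polynomial time.
\end{lemma}
\begin{proof}
We may assume that $G$ is not a cycle. Start with any spanning tree $F$. Suppose that a vertex $v$ of $F$-degree two lies on an edge $vw\notin F$. Let $v,u,u'$ be the first three vertices on the path from $v$ to $w$ in $F$. If $u$ and $u'$ both have $F$-degree two, replace $uu'$ by $vw$. When $u'=w$, this creates one leaf and destroys none. Otherwise it creates two leaves and destroys at most one. So after fewer than $n$ exchanges, none is possible.

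Let $F$ now have $\lambda$ leaves, and call a vertex \emph{special} if its $F$-degree is not two. There are fewer than $2\lambda$ special vertices, and they cut $F$ into fewer than $2\lambda$ paths. A vertex of $B$ that is not special lies on an edge outside $F$, so it is within $F$-distance two of a special vertex. Each of the paths contains at most four such vertices. Hence $|B|\le2\lambda+8\lambda$.
\end{proof}

\begin{lemma}\label{structure}
\begin{enumerate}
\item[(a)] $W\le\cds(G)$, \ $|B|\le10\lg\cds(G)$, \ and $q\le11\lg\cds(G)$.
\item[(b)] $\cds(G)\le10^{|B|}\,W^{\lg10}$.
\item[(c)] A register system of capacity at least $\cds(G)^{1/37}$ can be found in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Form a multigraph on $B$ with an edge of weight $0$ for each edge of $G[B]$ and an edge of weight $\lg(L_P+1)$ for each chain $P$. A set of chains is removable exactly when it avoids some spanning tree of this multigraph. So the chains outside a minimum spanning tree attain $W$, and they can be found in polynomial time. There are more than $q-|B|$ of them, which gives
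\begin{equation}\label{q}
q\le|B|+\lg W.
\end{equation}
(A similar inequality appears in \cite{Chain}.) Part (a) follows from Observation~\ref{capacity}, Lemma~\ref{leaves} and~\eqref{q}.

For (b), let $D$ be a connected dominating set. Extend a spanning tree of $G[D]$ to a spanning tree $F$ of $G$ by attaching all other vertices as leaves. Each chain has at most one edge outside $F$. The set $Z$ of chains with such a missing edge is removable, since deleting them removes only pendant paths from $F$. A vertex outside $D\cup B$ has degree two in $G$ and degree one in $F$, so it is an end of a missing edge. Thus $D$ is determined by $D\cap B$, the set $Z$, the missing edges, and which of their ends lie in $D$. It follows that
\[
\cds(G)\le2^{|B|}\sum_Z W\,4^{|Z|}\le2^{|B|}\,5^q\,W,
\]
and \eqref{q} gives (b).

For (c), take the better of two register systems: the leaves from Lemma~\ref{leaves}, and a set of chains attaining $W$. If its capacity is $\kappa$, then $2^{|B|}\le\kappa^{10}$ and $W\le\kappa$. By (b), $\cds(G)\le\kappa^{11\lg10}\le\kappa^{37}$.
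\end{proof}

So a class is tame exactly when $|B|=O(\lg n)$ and $W=n^{O(1)}$, which verifies the examples in Table~\ref{results}. The number of deletable edge sets used in \cite{Chain} lies between $W/n$ and $2^qW$. The sufficient condition of that paper is therefore equivalent to tameness.

Let $\tau(G)$ be the number of spanning trees of $G$, and let $\ell(G)$ be the largest number of leaves in any of them.

\begin{lemma}\label{sparse}
We have $2^{\ell(G)}\le\cds(G)\le2^{\ell(G)}\tau(G)$. If $G$ has degeneracy at most $d$, then also $\tau(G)\le\cds(G)^{10d+12}$.
\end{lemma}
\begin{proof}
The first inequality follows from Observation~\ref{capacity}. The second holds because the complement of a connected dominating set is a set of leaves of some spanning tree. Finally, a spanning tree is determined by its edges in $G[B]$, a removable set of chains, and one missing edge in each of those chains. Since $G[B]$ has at most $d|B|$ edges, $\tau(G)\le2^{d|B|}\,2^q\,W$. Now apply Lemma~\ref{structure}(a).
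\end{proof}

\section{Lower Bounds}\label{lower}

We want to make the agent choose one of $N$ options, which are offered in $N$ consecutive time slots. The reduction for stars in \cite{DMVP} spends one leaf on each option, but we can afford only registers of total capacity $N^{O(1)}$, for instance $O(\lg N)$ leaves. We therefore use registers as \emph{timers} that run at different speeds. Covering the timers will occupy the agent in all slots but one, and a mixed-radix representation will let it leave any one slot free. Checkpoint vertices, and slowing the agent by edges that appear only briefly, are ideas taken from \cite{DMVP}.

Fix a register system with core $K$. A \emph{bank} $A$ is a list of registers $R_1,\dots,R_r$, of lengths $L_1,\dots,L_r$. Let $\kappa(A)$ be its capacity. The \emph{weight} of $R_i$ is $w_i=\prod_{j>i}(L_j+1)$. Every integer $0\le x<\kappa(A)$ has unique \emph{digits} $0\le x_i\le L_i$ with $x=\sum_ix_iw_i$. Also
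\begin{equation}\label{volume}
\sum_iL_iw_i=\kappa(A)-1,
\end{equation}
so the digits of $\kappa(A)-1-x$ are $L_i-x_i$.

Let $\mathit{move}$ be the snapshot $(G[K],n)$. During it, an agent in the core can reach any core vertex. For a register $R$ and one of its doors, a \emph{tick} of $R$ consists of two steps. In the first, only the edges of the path $R$ are available. In the second, only these edges and the door are available.

A \emph{window} is specified by two disjoint banks $A^-$ and $A^+$, a side (left or right), and $M$ snapshots called \emph{slots}, numbered $0,\dots,M-1$. No edge incident with a vertex of the two banks is available in a slot. The window is the sequence
\[
\text{boundary }0,\ \text{slot }0,\ \text{boundary }1,\ \dots,\ \text{slot }M-1,\ \text{boundary }M.
\]
A register of weight $w$ is \emph{due} at boundary $b$ if it lies in $A^-$ and $w\mid b$, or if it lies in $A^+$ and $w\mid M-b$. Boundary $b$ goes through the due registers of $A^-$ by decreasing weight, and then through those of $A^+$ by increasing weight. For each of them it contains $\mathit{move}$ followed by a tick, using the door on the side of the window.

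\begin{lemma}[Timer lemma]\label{timer}
Consider a window with $M$ slots.
\begin{enumerate}
\item[(a)] Let $R$ be a register of weight $w$ in $A^-$ or $A^+$. Suppose an agent is outside $R$ at both ends of the window and visits $a$ vertices of $R$ during it. Then the agent is inside $R$ throughout at least $aw$ slots.
\item[(b)] Let $0\le x<\kappa(A^-)$ and $0\le y<\kappa(A^+)$, with $x+y\le M$. An agent that starts in the core can visit the $x_i$ vertices nearest the door in the $i$th register of $A^-$, and the $y_i$ vertices nearest the door in the $i$th register of $A^+$, for all $i$, and end in the core. While doing so, it begins each of the slots $x,\dots,M-y-1$ in the core, and it may use these slots in any way that returns it to the core.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $a\ge1$. During the window, the only way into or out of $R$ is one door. So some excursion into $R$ reaches depth $a$ and crosses at least $2a$ edges, counting the door twice. The agent enters and leaves in the second steps of two ticks of $R$, say $g$ ticks apart. From entry to exit inclusive, it can move in only $2g+1$ steps. Hence $g\ge a$. Consecutive ticks of $R$ are separated by $w$ slots.

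(b) An excursion to depth $a\ge1$ can start at any tick and end $a$ ticks later. The agent enters, uses the $2(a-1)$ steps of the intermediate ticks to reach depth $a$ and return to depth one, and then leaves.

In the $i$th register of $A^-$, if $x_i>0$, make such an excursion from boundary $\sum_{j<i}x_jw_j$ to boundary $\sum_{j\le i}x_jw_j$. In the $i$th register of $A^+$, if $y_i>0$, make one from boundary $M-\sum_{j\le i}y_jw_j$ to boundary $M-\sum_{j<i}y_jw_j$, using the weights of $A^+$. Since $w_i\mid w_j$ for $j\le i$, each register is due at both of its boundaries. The excursions partition the first $x$ slots and the last $y$ slots. They occur in the same order in which a boundary goes through the registers. So if one excursion ends at the boundary where the next begins, the exit tick precedes the entry tick. In every case, the $\mathit{move}$ before an entry tick lets the agent reach the door.
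\end{proof}

An \emph{$(m,N)$-system}, where $m\ge1$ and $N\ge2$, consists of $m$ constraints on variables with values in $\{0,\dots,N-1\}$. Each constraint names two distinct variables and lists $N$ allowed pairs of values, numbered $0,\dots,N-1$. Repetitions in a list are permitted. For $k\ge2$, an instance of $k$-Clique with $\nu$ vertices and at least one edge is a $(\binom k2,\nu^2)$-system: take $k$ variables, and for every two of them list all ordered pairs of adjacent vertices.

\begin{theorem}\label{embed}
Given an $(m,N)$-system and any graph $G$ with $\cds(G)\ge(nN)^{260m}$, one can construct in time $(mnN)^{O(1)}$ a TVG $\mathcal G$ with underlying graph $G$ and lifetime $T=O(mnN)$, and a vertex $s$, such that a single agent starting at $s$ can cover $\mathcal G$ by time $T$ if and only if the system is satisfiable. Every edge of $G$ is available in the last step.
\end{theorem}
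\begin{proof}
\emph{Registers.} By Lemma~\ref{structure}(c), we can find a register system of capacity at least $(nN)^{7m}\ge n^3(nN)^{4m}$. Each register has capacity at most $n$. Shorten three registers to single vertices $z_1,z_2,z_3$, the \emph{checkpoints}.

Next, form $4m$ disjoint banks, each with capacity in $[N,2N)$. To form one, add unused registers until the capacity first reaches $N$. If the capacity before the last register was $\pi<N$, shorten that register to capacity $\lceil N/\pi\rceil$. Each bank uses up registers whose original capacity is less than $nN$ in total, so the supply suffices. Discard all other registers. Let $K$ be the resulting core, and choose any $s\in K$.

Each constraint $e$ receives two \emph{timer banks} $A_e^-$ and $A_e^+$. Each of the $2m$ occurrences $o$ of a variable in a constraint receives a \emph{link bank} $A_o$.

\emph{Links.} For a bank $A$ and $0\le x<N$, let $\pre(A,x)$ consist of the first $x_i$ vertices of its $i$th register, for all $i$. Let $\suf(A,x)$ consist of all other vertices of the bank. Arrange the occurrences of each variable in a cyclic order, and let $o'$ denote the predecessor of $o$. Suppose the $j$th pair of constraint $e$ gives the values $x$ and $y$ to its two occurrences $o_1$ and $o_2$. Define
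\[
X(e,j)=\pre(A_{o_1},x)\cup\suf(A_{o_1'},x)\cup\pre(A_{o_2},y)\cup\suf(A_{o_2'},y).
\]
We claim the following.
\begin{quote}
$(*)$ The system is satisfiable if and only if one can choose an index $j(e)$ for every constraint $e$ so that the sets $X(e,j(e))$ cover all link banks.
\end{quote}
Indeed, a choice of indices gives a value $x(o)$ to every occurrence $o$. The covered part of $A_{o'}$ is $\pre(A_{o'},x(o'))\cup\suf(A_{o'},x(o))$. This is the whole bank exactly when each digit of $x(o)$ is at most the corresponding digit of $x(o')$. That condition holds if $x(o)=x(o')$, and it implies $x(o)\le x(o')$. Going around each cyclic order, we see that all link banks are covered exactly when all occurrences of each variable receive the same value. This proves $(*)$. (Enforcing equality through inequalities is a standard device in parameterized reductions; see \cite{Book}.)

\emph{Schedule.} Every constraint $e$ has two windows, both with banks $A_e^-$ and $A_e^+$.
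\begin{itemize}
\item $\mathit{choose}(e)$ uses the left doors and has $N$ slots. Slot $j$ is $(G[K\cup X(e,j)],2n)$.
\item $\mathit{finish}(e)$ uses the right doors and has $M_e=\kappa(A_e^-)+\kappa(A_e^+)-N-1$ slots. Each is a single step with no available edge.
\end{itemize}
Let $\mathit{check}(z)$ be $\mathit{move}$ followed by two steps in which only the left door of $z$ is available. With the constraints numbered $1,\dots,m$, put
\begin{align*}
\mathcal G={}&\mathit{choose}(1),\dots,\mathit{choose}(m),\ \mathit{check}(z_1),\\
&\mathit{finish}(1),\dots,\mathit{finish}(m),\ \mathit{check}(z_2),\ \mathit{move},\ (G,1).
\end{align*}
A window has fewer than $3N$ slots. The weights in a bank grow at least geometrically, so a window has $O(N)$ ticks. Hence $T=O(mnN)$.

\emph{Suppose the system is satisfiable.} Choose indices $j(e)$ as in $(*)$. In $\mathit{choose}(e)$, apply Lemma~\ref{timer}(b) with $x=j(e)$ and $y=N-1-j(e)$. This leaves slot $j(e)$ free. The graph $G[K\cup X(e,j(e))]$ is connected, so during that slot the agent visits all of it and returns to the core.

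In $\mathit{finish}(e)$, apply the lemma with the numbers $\kappa(A_e^-)-1-x$ and $\kappa(A_e^+)-1-y$, whose sum is $M_e$. Their digits are complementary to those of $x$ and $y$. So the agent visits from the right exactly those timer vertices that it did not visit from the left. It visits $z_1$ and $z_2$ in their checks, returning to the core each time, and it enters $z_3$ in the last step. By $(*)$, it has covered $V$.

\emph{Suppose a journey covers $V$ by time $T$.} No edge at $z_3$ is available before the last step, so that step is used to enter $z_3$. All other vertices are visited earlier. In particular, $z_1$ and $z_2$ are visited during their checks.

Let $R$ be a timer register of $e$, with length $L$ and weight $w$. Before the last step, edges at $R$ are available only in the two windows of $e$. If the agent were in $R$ at the end of $\mathit{choose}(e)$, it would miss $z_1$. If it were in $R$ at the end of $\mathit{finish}(e)$, it would miss $z_2$. So it is outside $R$ at both ends of both windows. It visits all $L$ vertices of $R$ during these windows, so by Lemma~\ref{timer}(a) it spends at least $Lw$ of their slots inside $R$.

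Summing over the timer registers of $e$ and using \eqref{volume}, the agent is inside these registers throughout at least
\[
\kappa(A_e^-)-1+\kappa(A_e^+)-1=N+M_e-1
\]
of the $N+M_e$ slots of the two windows. Thus there is at most one slot of $\mathit{choose}(e)$ in which it can move. Let $j(e)$ be this slot, or any index if there is none. Before the last step, a link vertex can be entered only during a slot $j$ of some $\mathit{choose}(e)$ for which it lies in $X(e,j)$. So the sets $X(e,j(e))$ cover all link banks, and by $(*)$ the system is satisfiable.
\end{proof}

Since Theorem~\ref{embed} applies to every graph, it gives hardness for every wild class.

\begin{theorem}\label{hard}
Assume Hypothesis~\ref{hyp}, and let $C$ be wild. The following hold for single-agent DMVP over $C$.
\begin{enumerate}
\item[(a)] For every $d$ there is a $\delta>0$, independent of $C$, such that the problem in $\mathcal R$ cannot be solved in time $O(\cds(G)^\delta(nT)^d)$.
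\item[(b)] For every $\varepsilon>0$, the problem cannot be solved in polynomial time in $\mathcal P$ with $p\le n^{1+\varepsilon}$, nor in $\mathcal B$ with $\Delta\le n^{1+\varepsilon}$.
\item[(c)] The problem in $\mathcal R$ has no polynomial-time $2^n$-approximation.
\end{enumerate}
\end{theorem}
\begin{proof}
In each part, we use the supposed algorithm to obtain circuits of size at most $\nu^c$ for $k$-Clique, for infinitely many $\nu$, where $c$ does not depend on $k$. Taking the $k$ that Hypothesis~\ref{hyp} provides for this $c$ then gives a contradiction. Put $m=\binom k2$. Since $C$ is wild and $\cds(G)\le2^n$, there are arbitrarily large $G\in C$ with $\cds(G)\ge n^{780m}$. We build each such $G$ into one circuit, which runs the reduction and then the algorithm.

(a) Let $\delta=1/(780m)$, $\nu=\lfloor\cds(G)^\delta\rfloor\ge n$ and $N=\nu^2$. Then $(nN)^{260m}\le\nu^{780m}\le\cds(G)$, so Theorem~\ref{embed} applies to $k$-Clique on $\nu$ vertices. For fixed $k$ we have $nT=O(\nu^4)$, and the algorithm takes time $O(\nu^{4d+1})$. The reduction and the simulation by circuits have absolute exponents. So $c$, and with it $k$ and $\delta$, can be chosen in terms of $d$ alone.

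(b) We may assume $\varepsilon\le1$. Let $\nu=\lfloor n^{\varepsilon/3}\rfloor$ and $N=\nu^2$. Theorem~\ref{embed} applies, and $T\le n^{1+\varepsilon}$ for large $n$. Repeating $\mathcal G$ gives a TVG in $\mathcal P$ and in $\mathcal B$ with $p=\Delta=T$. Its optimum is at most $T$ exactly when there is a $k$-clique. A polynomial-time algorithm decides this in time $\nu^{O(1/\varepsilon)}$, with an exponent independent of $k$.

(c) Take $\nu=n$ and $N=\nu^2$. Append to $\mathcal G$ a snapshot with no edges and duration $2^nT$, and then $(G,2n)$. This adds polynomially many bits. The optimum is at most $T$ if there is a $k$-clique, and it exceeds $2^nT$ otherwise. A $2^n$-approximation distinguishes the two cases.
\end{proof}

\begin{theorem}\label{uniform}
If single-agent DMVP in $\mathcal R$ is solvable in polynomial time over some effectively wild class, then $\FPT=\Wone$.
\end{theorem}
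\begin{proof}
Given an instance of $k$-Clique on $\nu\ge2$ vertices, compute $G_\nu$. It has at most $\nu^a$ vertices for a constant $a$. If $g(\nu)\ge260(a+2)\binom k2$, then Theorem~\ref{embed} and the algorithm solve the instance in polynomial time. Otherwise $\nu$ is bounded by a computable function of $k$, and we use exhaustive search.
\end{proof}

\section{Upper Bounds}\label{upper}

We now solve DMVP for any number of agents. For one agent, the approach of \cite{DMVP,Chain} is to guess which chain edges are never used and then run a dynamic program over subsets. There are few guesses because the used edges form a connected spanning subgraph. With several agents this fails: every chain can be split between two agents, even in a tree, and a chain may contain many agents of its own. We will guess the splitting points only on a removable set of chains, and compute the others.

Fix a deadline, at which all journeys end. Trying every deadline up to $T$ solves the optimization problem. A \emph{solution} is a collection of journeys, one for each agent, that covers $V$. Put $h=|B|+2q$.

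For a chain $v_1\dots v_L$ and $0\le a\le L$, the \emph{left segment} of length $a$ is the path $v_0\dots v_a$, and the \emph{right segment} of length $a$ is $v_{L+1}\dots v_{L+1-a}$. A \emph{task} is a segment or a single vertex of $B$. An agent \emph{performs} a task if, during some time interval, it goes from one end of the task to the other, in either direction, using only edges of the task. Performing a single vertex means visiting it. An agent is \emph{global} if it visits $B$, and \emph{local} otherwise.

\begin{obs}\label{sweep}
\begin{enumerate}
\item[(a)] An agent that performs a segment also performs all shorter segments at the same end of the chain.
\item[(b)] A global agent that visits a chain vertex $v_i$ performs a segment that ends at $v_i$.
\item[(c)] If an agent performs several edge-disjoint tasks, the time intervals can be chosen and ordered so that each ends no later than the next begins.
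\end{enumerate}
\end{obs}
\begin{proof}
Part (a) is immediate. For (b), take a shortest time interval in which the agent visits both $v_i$ and $B$. During this interval it stays on one of the two segments that end at $v_i$.

For (c), choose an inclusion-minimal interval for each task. At times strictly inside such an interval, the agent is at an inner vertex of the task. Both edges at this vertex belong to the task, so the vertex lies on no other task. Hence no interval has an endpoint strictly inside another. Two intervals of positive length cannot coincide, because the tasks share no edge.
\end{proof}

\begin{lemma}\label{tasks}
Given at most $h$ edge-disjoint tasks and a set of agents, one can find journeys in which every task is performed by some agent, or decide that there are none, in time $3^h(n+T+|S|)^{O(1)}$.
\end{lemma}
\begin{proof}
For each agent we use the method of Bellman, Held and Karp \cite{Bellman,HK}. For every set of tasks and every vertex, compute the earliest time at which the agent can be at that vertex after performing those tasks one after another. To add a task, take a foremost journey to one of its ends and then cross its edges in order, each as early as possible. Arriving earlier never hurts, since the agent may wait. By Observation~\ref{sweep}(c), this finds all sets of tasks that the agent can perform by the deadline.

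Now add the agents one at a time, keeping the sets of tasks that can be divided among the agents considered so far. Each addition examines at most $3^h$ pairs of disjoint sets.
\end{proof}

Number the agents that start in each chain from left to right, breaking ties arbitrarily.

\begin{lemma}\label{normal}
If there is a solution, there is one with the following properties.
\begin{enumerate}
\item[(i)] At most $h$ of the agents that start in chains are global.
\item[(ii)] For each chain $P$ there are numbers $\lambda_P$ and $\mu_P$ such that, of the agents starting in $P$, the first $\lambda_P$ make their first exit at the left end, the last $\mu_P$ make their first exit at the right end, and the others are local.
\item[(iii)] The local agents of each chain stay in their left-to-right order, with ties allowed.
\end{enumerate}
\end{lemma}
\begin{proof}
For each vertex of $B$, mark an agent that visits it. For each end of each chain, mark an agent that performs the longest segment performed at that end. At most $h$ agents are marked. By Observation~\ref{sweep}(b), they visit every vertex that any global agent visits. Let all unmarked global agents stay at their starting vertices instead. This gives (i).

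Now fix a chain $v_1\dots v_L$. Represent each agent that starts there by the index of its position, frozen at $0$ or $L+1$ once it first leaves the chain. Let $y_1(t)\le y_2(t)\le\cdots$ be these indices at time $t$, in sorted order. Each $y_i$ changes by at most one per step. If $y_i$ changes from $j$ to $j+1$, then the number of indices that are at most $j$ drops. So some agent crosses $v_jv_{j+1}$ in this step, and that edge is available. The same reasoning applies to a decrease. Hence each $y_i$ describes a journey from the start of the $i$th agent.

The sorted sequences freeze at $0$ and at $L+1$ at the same times as the original ones, counted with multiplicity. Let the $i$th agent follow $y_i$. If $y_i$ freezes, let the agent continue with the journey of an original agent that left at the same time and the same end, using each continuation once. The multiset of occupied vertices is unchanged at all times, and so is the number of global agents. Doing this for every chain gives (ii) and (iii).
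\end{proof}

Local agents face a problem on a path, a case solved in \cite{Multi}. We prove the version that we need.

\begin{lemma}\label{local}
Given a chain $P=v_1\dots v_L$, a set of agents starting in $P$, and $0\le a\le L$, one can compute in polynomial time a number $r(a)\in[a,L]$ and journeys inside $P$ that cover $v_{a+1},\dots,v_{r(a)}$. If any order-preserving journeys of these agents inside $P$ cover $v_{a+1},\dots,v_c$, then $c\le r(a)$.
\end{lemma}
\begin{proof}
Put $r_0=a$ and take the agents from left to right. Let $r_i$ be the largest $y$ with $r_{i-1}<y\le L$ such that the $i$th agent can visit both $v_{r_{i-1}+1}$ and $v_y$ without leaving $P$. If there is no such $y$, let $r_i=r_{i-1}$. Each $y$ is tested by trying both orders with foremost journeys. Let $r(a)$ be the final value. The journeys found cover $v_{a+1},\dots,v_{r(a)}$.

Given order-preserving journeys, let $f_i\ge a$ be largest such that the first $i$ agents cover $v_{a+1},\dots,v_{f_i}$. We show by induction that $f_i\le r_i$. This is clear if $i=0$ or $f_i\le r_{i-1}$. Otherwise $f_{i-1}\le r_{i-1}<f_i$, so agent $i$ visits $v_{f_{i-1}+1}$. One of the first $i$ agents visits $v_{f_i}$, and at that time agent $i$ is there or further right. Hence agent $i$ visits both $v_{r_{i-1}+1}$ and $v_{f_i}$, and so $f_i\le r_i$.
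\end{proof}

Once the local agents of $P$ are fixed, call a pair $(a,b)$ of nonnegative integers \emph{admissible} for $P$ if $a+b\le L$ and $r(a)\ge L-b$. The local agents can then cover everything between the left segment of length $a$ and the right segment of length $b$.

\begin{theorem}\label{algo}
DMVP in $\mathcal R$, with any number of agents, is solvable in time $\cds(G)^{O(1)}(n+T+|S|)^{O(1)}$.
\end{theorem}
\begin{proof}
The algorithm tries all combinations of the following three choices.
\begin{enumerate}
\item Choose numbers $\lambda_P,\mu_P$ for all chains, with total at most $h$, and with $\lambda_P+\mu_P$ at most the number of agents starting in $P$. As in Lemma~\ref{normal}, this designates the local agents, and so determines the admissible pairs. Every other agent gets a \emph{home} in $B$. This is its starting vertex if that lies in $B$, and otherwise the vertex $v_0$ or $v_{L+1}$ at which it is to leave its chain.
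\item Choose a set $Y$ of chains. Delete the chains outside $Y$ from $G$, and call the remaining components \emph{regions}. An agent \emph{belongs} to the region containing its home. The chains outside $Y$ are the edges of a connected multigraph on the regions. Fix a rooted spanning tree of this multigraph, and let $Z$ be the set of chains that lie neither in $Y$ nor in the tree. Then $Z$ is removable.
\item Choose an admissible pair for every chain in $Z$.
\end{enumerate}

Suppose that the tree chains have also been given admissible pairs, so that every $P\notin Y$ has a pair $(a_P,b_P)$. Consider the following tasks: each vertex of $B$; the left segment of length $L_P$ of each $P\in Y$; and the left segment of length $a_P$ and the right segment of length $b_P$ of each $P\notin Y$. There are at most $h$ tasks, and they are edge-disjoint. Each contains exactly one vertex of $B$, and we assign it to the region of that vertex. Call the pairs \emph{successful} if, in every region, the agents belonging to it can perform its tasks.

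We decide whether the pairs on $Z$ extend to successful pairs by processing the regions from the leaves of the tree to the root. At a region other than the root, all task lengths are already known, except the one on the chain leading to its parent. Use Lemma~\ref{tasks} to find the values of this length for which the region can perform its tasks. Among the admissible pairs of the chain that have one of these values, take a pair with the smallest length at the parent's end. If there is no such pair, reject the current choices. At the root, apply Lemma~\ref{tasks} once.

This procedure finds successful pairs whenever they exist. Indeed, compare it with any successful extension. By induction from the leaves, each length that the procedure passes to a parent is at most the corresponding length in that extension. By Observation~\ref{sweep}(a), the parent can therefore still perform its tasks with the length that the extension uses on its own parent chain.

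Successful pairs give a solution. The tasks cover $B$, the chains in $Y$, and the two segments of each other chain. The local agents cover the rest.

Conversely, take a solution as in Lemma~\ref{normal}, and use its numbers $\lambda_P,\mu_P$. Let $Y$ be the set of chains that some agent enters at one end and next leaves at the other. Each global agent then visits vertices of $B$ only in the region of its home. For $P\notin Y$, let $a_P$ and $b_P$ be the lengths of the longest left and right segments that are performed, and decrease $b_P$ to $L_P-a_P$ if it is larger. By Observation~\ref{sweep}(b), the vertices between the two segments are visited only by local agents. So $(a_P,b_P)$ is admissible by Lemma~\ref{local}. Every task is performed by some agent. That agent visits the task's vertex in $B$, and therefore belongs to the task's region. Thus the pairs are successful, and the algorithm finds a solution.

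There are at most $\binom{h+2q}{2q}\le4^h$ choices in step 1, at most $2^q$ in step 2, and at most $W^2$ in step 3. Each combination takes time $3^h(n+T+|S|)^{O(1)}$. By Lemma~\ref{structure}(a), $h\le32\lg\cds(G)$ and $W\le\cds(G)$, which gives the stated bound.
\end{proof}

The upper and lower bounds now combine into the classification.

\begin{theorem}\label{dichotomy}
Assume Hypothesis~\ref{hyp}. For every class $C$ of connected graphs, the following are equivalent.
\begin{enumerate}
\item[(i)] $C$ is tame.
\item[(ii)] DMVP in $\mathcal R$ over $C$ is solvable in polynomial time, for any number of agents.
\item[(iii)] Single-agent DMVP in $\mathcal R$ over $C$ is solvable in polynomial time.
\item[(iv)] Single-agent DMVP in $\mathcal R$ over $C$ has a polynomial-time $2^n$-approximation.
\item[(v)] Single-agent DMVP in $\mathcal B$ over $C$, with $\Delta$ unrestricted, is solvable in polynomial time.
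\item[(vi)] Single-agent DMVP in $\mathcal P$ over $C$, with $p$ unrestricted, is solvable in polynomial time.
\end{enumerate}
The implications from (i) to the other statements hold without any hypothesis.
\end{theorem}
\begin{proof}
By Theorem~\ref{algo}, (i) implies the other statements. In $\mathcal P$ we first write out $2n$ periods, which suffice for a traversal of a spanning tree. Clearly (ii) implies (iii), and (iii) implies (iv). By Theorem~\ref{hard}, each of (iv), (v) and (vi) fails if $C$ is wild.
\end{proof}

\begin{corollary}\label{conj}
Assume Hypothesis~\ref{hyp}, and let $C$ have bounded degeneracy. Then DMVP in $\mathcal R$ over $C$ is solvable in polynomial time if and only if the graphs in $C$ satisfy $\tau(G)=n^{O(1)}$ and $\ell(G)=O(\lg n)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{sparse}, these two conditions together are equivalent to tameness.
\end{proof}

We close with the converse of Theorem~\ref{uniform}. It shows that the classification itself implies $\FPT\ne\Wone$.

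\begin{theorem}\label{converse}
If $\FPT=\Wone$, then single-agent DMVP in $\mathcal R$ is solvable in polynomial time over some effectively wild class.
\end{theorem}
\begin{proof}
Let $G$ consist of $k\ge2$ cycles that share one vertex, so that it has $k$ chains. By Observation~\ref{sweep}, the agent can cover $G$ exactly when it can perform $2k$ segments one after another, two for each chain $P$, with lengths summing to $L_P$.

Try all $(2k)!\,4^k$ orders and directions of these segments. For each segment, it remains to choose a length, a starting time and a finishing time, from at most $n(T+1)^2$ possibilities. Each segment must be traversable in its time interval, and the first must be reachable in time from the start. Consecutive segments must be joined by journeys, and the two lengths on each chain $P$ must sum to $L_P$. Each of these conditions involves at most two segments and can be tested in polynomial time. So we are looking for a $2k$-clique in the graph of compatible choices. If $\FPT=\Wone$, the whole computation takes time $f(k)(nT)^{O(1)}$ for some computable $f$.

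Let $g(\nu)$ be the largest $k\ge2$ such that a fixed program writes $f(2),\dots,f(k)$ in unary within $\nu$ steps. If there is no such $k$, let $g(\nu)=2$. Then $g$ is nondecreasing, unbounded and computable in time polynomial in $\nu$. Let $G_\nu$ be the graph above with $g(\nu)$ chains of $\nu$ vertices each. By Observation~\ref{capacity}, $\cds(G_\nu)\ge\nu^{g(\nu)}$, so these graphs form an effectively wild class. Since $f(g(\nu))\le\max(\nu,f(2))$, the running time over this class is polynomial.
\end{proof}

\section{Open Problems and Discussion}\label{open}

Under Hypothesis~\ref{hyp}, Theorem~\ref{dichotomy} determines the tractable classes sought in \cite{DMVP}. It shows that the single-agent algorithm of \cite{Chain} already reaches all of them, and that adding agents loses none. It also confirms that $\mathcal R$ and $\mathcal B$ have the same tractable classes, provided that $\Delta$ may be as large as $n^{1+\varepsilon}$.

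Our lower bound says nothing about fixed $\Delta$ or fixed $p$, because the timers need edges that stay absent for a long time. For fixed periods the boundary does move: stars form a wild class, yet single-agent DMVP on trees is solvable in linear time when $p=2$ \cite{DMVP}. It would be interesting to know how the boundary for arbitrary classes changes as $\Delta$ and $p$ grow from constants to $n$. The reduction also relies on disconnected snapshots. If every snapshot must be connected, then trees are easy for one agent while graphs with a single cycle can be hard \cite{KMMS}, so a classification in that model needs a different invariant.

Finally, we have not optimized the exponent of $\cds(G)$ in Theorem~\ref{algo}. Can single-agent DMVP be solved in time $\cds(G)\,(nT)^{O(1)}$? Since $\cds(G)<2^n$, this would refine the general $2^n(nT)^{O(1)}$ bound of \cite{DMVP} on every graph.

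\end{document}
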